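# Integral Representation by Three-Layered Networks: A Proof by One Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Murata's integral representation theorem writes a function on $R^m$ as a three-layered network with a continuum of hidden units. We prove it in three short steps, which treat all $1\le p<\infty$ and the uniform norm together. Each hidden unit is parametrized by the two values it receives at two input points. This turns the network into a convolution with a dilate of one fixed kernel, whose integral is read off from a one-dimensional Gaussian formula. Parseval's equality, Fourier inversion, the Radon transform and the convergence theorem for the heat kernel are not needed. We also show that the only property of the kernel on which the argument rests is necessary for the theorem to hold.

## 1 Overview

At the end of the 1980s, Irie and Miyake [7], Funahashi [6] and Cybenko [4] showed that one hidden layer suffices to approximate very general functions. Jones [9] and Barron [1] then bounded the error in terms of the number of hidden units. In 1994 Murata [12] gave an explicit integral transform which supplies the output weights, and proved its inversion formula in $L^p$ and in the uniform norm. This transform, found independently by Candès [2], is now called the ridgelet transform.

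Murata's proof uses Parseval's equality and an $m$-dimensional oscillatory Gaussian integral to express the network as a mixture of heat-kernel smoothings of the target. It quotes the convergence theorem for the heat kernel and splits the frequency axis in two. Each part is estimated by expanding a $p$-th power into a $p$-fold integral, which as written requires an integer $p$. The estimates are then repeated for the uniform norm.

Later proofs concern variants of the theorem. The Fourier slice method [10, 15, 16] reduces the formula to Fourier inversion. Its short forms are stated for $f\in L^2$ or for $f,\hat f\in L^1$, with a rapidly decreasing decomposing kernel. Sonoda, Ishi, Ishikawa and Ikeda [14] obtain the $L^2$ formula from Schur's lemma, quoting the boundedness of the operator and the irreducibility of a representation of the affine group. Rubin [13], and recently Izuki, Noi, Sawano and Tanaka [8], use Radon transforms and fractional integrals. They reach $p<m/(m-1)$, with a different regularization and different kernel conditions. Several of these works allow unbounded activation functions, which we do not consider.

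Here we return to the original statement. Firstly, we prove it using only basic integration theory and one Gaussian integral. Secondly, we use the proof to determine exactly which bounded integrable kernels give a representation. Lastly, we recall how the approximation bound follows.

The ingredients have precedents. Reducing an average over hidden units to the values received at two inputs is familiar from the kernels of infinitely wide networks [3, 11]. Treating reconstruction as an approximate identity is the principle of Rubin's method [13]. Our identity (11) is Murata's mixture of heat kernels, reached by another route, and our last step is the textbook argument for approximate identities [5, Theorem 8.14]. The contribution is the observation that the two-point substitution reduces the whole theorem to these few lines.

## 2 Integral Transform and Its Inversion

We write $\hat\phi(\omega)=\int_R\phi(t)e^{-2\pi i\omega t}dt$. With this convention the constant in [12] needs no further factor of $2\pi$.

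**Definition 1** Two bounded functions $\phi_d,\phi_c\in L^1(R)$, the decomposing and composing kernels, form an *admissible pair* if

$$\int_R|\omega|^{-m}\left|\overline{\hat\phi_d(\omega)}\hat\phi_c(\omega)\right|d\omega<\infty \tag{1}$$

and

$$C=\int_R|\omega|^{-m}\,\overline{\hat\phi_d(\omega)}\hat\phi_c(\omega)\,d\omega\neq0. \tag{2}$$

These are the hypotheses of [12], since a bounded integrable function also belongs to $L^2(R)$. For $f\in L^1(R^m)$ and $\varepsilon>0$, put

$$T(\boldsymbol a,b)=C^{-1}\int_{R^m}\overline{\phi_d(\boldsymbol a\cdot\boldsymbol y-b)}\,f(\boldsymbol y)\,d\boldsymbol y, \tag{3}$$

$$f_\varepsilon(\boldsymbol x)=\int_{R^{m+1}}\phi_c(\boldsymbol a\cdot\boldsymbol x-b)\,T(\boldsymbol a,b)\,e^{-\varepsilon|\boldsymbol a|^2}d\boldsymbol a\,db. \tag{4}$$

The statement in [12] also mentions bounded uniformly continuous targets, although its proof uses $f\in L^1$ from the start. Without integrability, (3) needs an interpretation. Take $f\equiv1$ and $\phi_d(t)=\phi_c(t)=te^{-t^2}$, which is an admissible pair for $m=1$. Then (3) vanishes for every $a\ne0$, so a literal reading gives $f_\varepsilon=0$. For $f\notin L^1$ we therefore take the integral over $\boldsymbol y$ as an improper one:

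$$f_\varepsilon(\boldsymbol x)=\lim_{N\to\infty}\left(f\,1_{\{|\boldsymbol y|\le N\}}\right)_\varepsilon(\boldsymbol x). \tag{5}$$

For integrable $f$ this agrees with (4) by dominated convergence. Otherwise the existence of the limit is part of the theorem.

**Theorem 1** *Let $\phi_d,\phi_c$ be an admissible pair. Suppose that $1\le p<\infty$ and $f\in L^p(R^m)$, or that $p=\infty$ and $f$ is bounded and uniformly continuous. Then $f_\varepsilon(\boldsymbol x)$ is defined for every $\boldsymbol x$, and*

$$\lim_{\varepsilon\to0}\|f_\varepsilon-f\|_p=0 .$$

This contains Theorem 1 of [12]. The complete proof is in appendix A. It turns on the function

$$K(\boldsymbol z)=\frac1{|\boldsymbol z|}\int_{R^2}\phi_c(s)\,\overline{\phi_d(t)}\,e^{-\pi(s-t)^2/|\boldsymbol z|^2}ds\,dt,\qquad \boldsymbol z\in R^m\setminus\{0\}, \tag{6}$$

which depends on neither $f$ nor $\varepsilon$. The first step is the substitution $s=\boldsymbol a\cdot\boldsymbol x-b$, $t=\boldsymbol a\cdot\boldsymbol y-b$, which gives

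$$f_\varepsilon(\boldsymbol x)=C^{-1}\int_{R^m}K(\boldsymbol z)\,f(\boldsymbol x-\delta\boldsymbol z)\,d\boldsymbol z,\qquad \delta=\sqrt{\varepsilon/\pi}. \tag{7}$$

The second step shows that

$$K\in L^1(R^m),\qquad \int_{R^m}K(\boldsymbol z)\,d\boldsymbol z=C. \tag{8}$$

The third step lets $\delta$ tend to $0$.

One could shorten the original proof in a routine way, by replacing its splitting and its $p$-fold integrals with Minkowski's inequality and dominated convergence. The result would still need Parseval's equality and the $m$-dimensional oscillatory integral. It would also pass to the limit twice, once inside the quoted theorem on the heat kernel and once in the integral over frequencies. Our proof needs no $L^2$ theory, takes no Fourier transform on $R^m$, and passes to the limit in $\varepsilon$ once. That passage is no longer than the proof of the heat-kernel theorem alone.

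## 3 Application to Three-layered Networks

Nothing in this section is needed for the proof of theorem 1.

### 3.1 Kernels Which Give a Representation

Admissibility enters the proof only through (8). The next theorem shows that (8) is exactly what the conclusion requires.

**Theorem 2** *Let $\phi_d,\phi_c$ be bounded and integrable, but not necessarily admissible, and let $C$ in (3) be any nonzero constant. Then $f_\varepsilon\to f$ in $L^1$ for every $f\in L^1(R^m)$ if and only if (8) holds. In that case all the conclusions of theorem 1 hold.*

See appendix B for the proof.

For $m\ge2$ this criterion is strictly weaker than admissibility. Take an admissible pair with $\phi_c(t)=e^{-\pi t^2}$, and add $te^{-\pi t^2}$ to $\phi_d$. The symmetry $(s,t)\mapsto(-s,-t)$ shows that $K$ does not change. However, the added term contributes a singularity of order $|\omega|^{1-m}$ at the origin, so (1) fails.

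### 3.2 Approximation Bound

For completeness we derive the bound of [12, Theorem 2]. The sampling argument is the known one [1, 12].

**Theorem 3** *Let $\phi_d,\phi_c$ be an admissible pair with $\phi_c$ real and $|\phi_c|\le1$. Let $f\in L^1(R^m)$ be real, and suppose that $C_T=\int|\mathrm{Re}\,T|\,d\boldsymbol a\,db<\infty$. For every probability density $\mu$ and every $n\ge1$, some network $g_n(\boldsymbol x)=\sum_{i=1}^nc_i\phi_c(\boldsymbol a_i\cdot\boldsymbol x-b_i)$ satisfies*

$$\int_{R^m}(g_n(\boldsymbol x)-f(\boldsymbol x))^2\mu(\boldsymbol x)\,d\boldsymbol x\le\frac{C_T^2}{n}.$$

Indeed, take real parts in (4). Dominated convergence and theorem 1 give

$$f(\boldsymbol x)=\int_{R^{m+1}}\phi_c(\boldsymbol a\cdot\boldsymbol x-b)\,\mathrm{Re}\,T(\boldsymbol a,b)\,d\boldsymbol a\,db$$

for almost every $\boldsymbol x$. If $C_T=0$, take $g_n=0$. Otherwise draw the $(\boldsymbol a_i,b_i)$ independently with density $|\mathrm{Re}\,T|/C_T$, and put $c_i=(C_T/n)\,\mathrm{sign}\,\mathrm{Re}\,T(\boldsymbol a_i,b_i)$. For almost every $\boldsymbol x$, the value $g_n(\boldsymbol x)$ has mean $f(\boldsymbol x)$ and variance at most $C_T^2/n$. Integrating against $\mu$ bounds the expected error by $C_T^2/n$, so some draw satisfies the bound.

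## 4 Conclusion

When a hidden unit is described by the values it receives at two points, Murata's regularized network becomes an average of translates of the target against one fixed kernel. Admissibility makes this kernel integrable, and the normalizing constant is its integral. The representation theorem then follows from the continuity of translation, for all the norms at once.

## Appendix

## A Proof of the Inversion Theorem

We use the Fubini–Tonelli theorem, dominated convergence, the inequalities of Hölder and Minkowski, and two further standard facts. The first is the continuity of translation: $\|f(\cdot-\boldsymbol h)-f\|_p\to0$ as $\boldsymbol h\to0$. This is [5, Proposition 8.5] for $f\in L^p$ with $p<\infty$, and it is the definition of uniform continuity for $p=\infty$. The second is the Gaussian integral

$$\frac1\rho\,e^{-\pi v^2/\rho^2}=\int_Re^{-2\pi i\omega v}\,e^{-\pi\rho^2\omega^2}d\omega,\qquad\rho>0,\ v\in R. \tag{9}$$

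Its case $v=0$ gives $\int_{R^k}e^{-\pi\rho^2|\boldsymbol z|^2}d\boldsymbol z=\rho^{-k}$.

Write $\varepsilon=\pi\delta^2$ with $\delta>0$, and assume first that $f$ is also integrable.

**Step 1: the substitution.** Fix $\boldsymbol x\ne\boldsymbol y$ and let $r=|\boldsymbol x-\boldsymbol y|$. Decompose $\boldsymbol a=u(\boldsymbol x-\boldsymbol y)/r+\boldsymbol a'$, with $\boldsymbol a'$ orthogonal to $\boldsymbol x-\boldsymbol y$. Replace $b$ by $t=\boldsymbol a\cdot\boldsymbol y-b$, and then $u$ by $s=t+ru=\boldsymbol a\cdot\boldsymbol x-b$. Then

$$d\boldsymbol a\,db=r^{-1}d\boldsymbol a'\,ds\,dt,\qquad|\boldsymbol a|^2=|\boldsymbol a'|^2+(s-t)^2/r^2 .$$

The integral of $e^{-\pi\delta^2|\boldsymbol a'|^2}$ over $\boldsymbol a'$ is $\delta^{1-m}$. (For $m=1$ there is no $\boldsymbol a'$, and the factor is $1$.) Hence, by the definition (6),

$$\int_{R^{m+1}}\phi_c(\boldsymbol a\cdot\boldsymbol x-b)\,\overline{\phi_d(\boldsymbol a\cdot\boldsymbol y-b)}\,e^{-\pi\delta^2|\boldsymbol a|^2}d\boldsymbol a\,db=\delta^{-m}K\!\left(\frac{\boldsymbol x-\boldsymbol y}{\delta}\right). \tag{10}$$

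Multiply by $C^{-1}f(\boldsymbol y)$ and integrate over $\boldsymbol y$. Fubini's theorem applies because $\phi_d$ is bounded and $f$, $\phi_c$ and the Gaussian are integrable. The left side becomes $f_\varepsilon(\boldsymbol x)$, and putting $\boldsymbol y=\boldsymbol x-\delta\boldsymbol z$ on the right gives (7).

**Step 2: the integral of $K$.** Insert (9) into (6), with $\rho=|\boldsymbol z|$ and $v=s-t$. The resulting triple integral converges absolutely, and the variables $s$ and $t$ separate:

$$K(\boldsymbol z)=\int_R\hat\phi_c(\omega)\,\overline{\hat\phi_d(\omega)}\,e^{-\pi\omega^2|\boldsymbol z|^2}d\omega. \tag{11}$$

Since $\int_{R^m}e^{-\pi\omega^2|\boldsymbol z|^2}d\boldsymbol z=|\omega|^{-m}$, condition (1) says precisely that this integrand is integrable in $(\omega,\boldsymbol z)$. By (2) its integral is $C$. This proves (8).

**Step 3: the limit.** By (7), (8) and Minkowski's integral inequality,

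$$\|f_\varepsilon-f\|_p\le|C|^{-1}\int_{R^m}|K(\boldsymbol z)|\,\|f(\cdot-\delta\boldsymbol z)-f\|_p\,d\boldsymbol z .$$

The integrand is at most $2\|f\|_p|K(\boldsymbol z)|$, and for each $\boldsymbol z$ it tends to $0$ with $\delta$. By dominated convergence, $\|f_\varepsilon-f\|_p\to0$.

**Targets which are not integrable.** Taking $\delta=1$ in (10) gives $|K|\le\|\phi_d\|_\infty\|\phi_c\|_1$. Together with (8), this puts $K$ in $L^q$ for all $1\le q\le\infty$. By Hölder's inequality, the integral in (7) therefore converges absolutely for every $\boldsymbol x$ and every $f\in L^p$. Apply (7) to $f\,1_{\{|\boldsymbol y|\le N\}}$ and let $N\to\infty$. Dominated convergence shows that the limit (5) exists and is given by (7). Step 3 now applies unchanged. ∎

## B Proof of Theorem 2

In appendix A only step 2 uses admissibility. Thus (8) implies all the conclusions of theorem 1. Moreover, the boundedness of $K$, and formula (7) for $f\in L^1$, hold without (8).

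Conversely, suppose that $f_\varepsilon\to f$ in $L^1$ for every $f\in L^1$. Put $k_n(\boldsymbol x)=C^{-1}n^mK(n\boldsymbol x)$, so that $f_\varepsilon=k_n*f$ for $\delta=1/n$. The sets

$$E_N=\{f\in L^1:\ \|k_n*f\|_1\le N\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$

cover $L^1$. They are closed by Fatou's lemma, because $k_n$ is bounded and so $f_j\to f$ in $L^1$ implies $k_n*f_j\to k_n*f$ pointwise. By Baire's theorem some $E_N$ contains a ball. Taking differences and rescaling, we obtain a constant $M$ with $\|k_N*f\|_1\le M\|f\|_1$ for all $f\in L^1$.

Let $f$ run through the normalized indicator functions of balls shrinking to the origin. By (6), $K$ is continuous away from the origin, so $k_N*f\to k_N$ there. Fatou's lemma gives $\|k_N\|_1\le M$, and hence $K\in L^1$.

Finally, integrating (7) gives $\int f_\varepsilon=C^{-1}\int K\int f$. Choosing $\int f=1$ and letting $\varepsilon\to0$ yields $\int K=C$. ∎
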